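# Exponential Slew Gain in Cascades of Passive Nonlinear High-Pass Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resistor-capacitor high-pass filter with a passive resistor, started at rest, cannot increase the $L^2$ norm of a signal's derivative. We ask what a buffered cascade of $n$ such filters can do to the other $L^p$ norms. For $1<p<\infty$, we first show that every nonzero passive resistor gives the same one-stage gain: Franchetti's constant $c_p$, which exceeds 1 unless $p=2$. We then show that the supremum of the $n$-stage gain over passive, possibly nonmonotone resistors is exactly $c_p^n$. Growth remains exponential for every $p\ne2$ when the resistors must be smooth and strictly increasing, whereas linear cascades have gain $O(n^{1/4})$. Both exponential constructions use resistors that differ from stage to stage, in sectors that depend on $n$.

## I. Introduction

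The *slew gain* of a filter is the largest factor by which it can increase the norm of a signal's derivative. Kuang and Lin [1] use a bound of this kind to define their class ANHP(1) of nonlinear high-pass filters. They show that the class is closed under series connection by multiplying the gains of the stages.

We ask how much this product rule gives away. Two linear problems and their nonlinear counterparts frame the question.

- **linear** What is the slew gain of one resistor-capacitor stage? (It is the norm of a convolution operator.)

  **nonlinear** How does it depend on the resistor's characteristic? (Answered in §III.)

- **linear** How large can the slew gain of $n$ stages be? (It is polynomial in $n$; see §IV.)

  **nonlinear** Can all $n$ stages approach their worst case on the same signal? (Answered in §V. Monotone resistors are treated in §VI.)

### A. Related work

*1) Systems theory.* Stability with respect to input derivatives is studied in [2]. The definition in [1] permits any exponent $p\ge1$, and its linear and diode examples receive the slew bound 2 at $p=2$. Differential and incremental analyses of nonlinear circuits [3], [4] use quadratic supply rates. The growth of gain along a chain is the subject of string stability [5].

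*2) Sharp inequalities.* The constant $c_p$ is the $L^p$ norm of the operator that subtracts the mean [6], [7]. After a change of time, a linear stage is a weighted Hardy operator subtracted from the identity. Norms of such operators are studied in [8], and we claim no novelty for a single linear stage.

On a fixed interval, $n$ identical linear stages are similar to $(I-V)^n$, where $V$ is the Volterra operator. Its $L^p$ norm has order $n^{|1/4-1/(2p)|}$ [9], [10]. We are not aware of an earlier lower bound for nonlinear cascades that exceeds this rate.

### B. Contributions

*1) Systems theory.* Theorem 1 finds the slew gain of every stage with a nonzero passive resistor, for $1<p<\infty$. The main results are Theorems 2 and 3. Theorem 2 shows that, for these exponents, the product rule is exact over passive resistors at every length. Theorem 3 gives exponential growth with strictly increasing resistors for every $p\in[1,\infty]$ other than 2.

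*2) Robust control.* In §VII we transfer these results to the control effort of nested nonlinear PI controllers.

## II. Preliminaries

A *passive resistor* is a locally Lipschitz function $\phi:\mathbb R\to\mathbb R$ with $y\phi(y)\ge0$. It lies in the *sector* $[\mu,\nu]$ if $\mu y^2\le y\phi(y)\le\nu y^2$. It is *sector-bounded* if this holds for some $0<\mu\le\nu<\infty$.

As in [1], a stage is the system $\dot x=\phi(y)$, $y=u-x$. Stages in series do not load one another, so a cascade obeys
$$\dot y_k=\dot y_{k-1}-\phi_k(y_k),\qquad y_0=u,\qquad k=1,\dots,n. \tag{1}$$
Inputs are locally Lipschitz, and all signals start at zero. Solutions exist for all time because $\frac{d}{dt}|y_k|\le|\dot y_{k-1}|$.

**Definition 1.** The slew gain $G_p=G_p(\phi_1,\dots,\phi_n)$ is the least constant such that
$$\|\dot y_n\|_{L^p[0,T]}\le G_p\|\dot u\|_{L^p[0,T]}$$
for every input and every $T$.

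For $1<p<\infty$, let $c_p$ be the supremum of $\|f-\mathbb Ef\|_p/\|f\|_p$ over two-valued random variables $f$. With $q=p/(p-1)$, it equals [6], [7]
$$c_p=\max_{0\le\theta\le1}\big(\theta^{p-1}+(1-\theta)^{p-1}\big)^{1/p}\big(\theta^{q-1}+(1-\theta)^{q-1}\big)^{1/q}.$$
Thus $c_2=1$, and $c_p>1$ for $p\ne2$. For example, $c_4\approx1.21$.

## III. Slew gain of a single filter

**Theorem 1.** Let $1<p<\infty$. Every passive resistor has $G_p(\phi)\le c_p$, with equality if $\phi\not\equiv0$.

*Proof.* Put $h(w)=c_p^p|1+w|^p-|w|^p$. For $a,b>0$, let $W$ have mean zero and take the values $a$ and $-b$. The definition of $c_p$ gives $\mathbb Eh(W)\ge0$, that is,
$$h(a)/a\ge-h(-b)/b.$$
Hence $\kappa=\inf_{a>0}h(a)/a$ satisfies $h(w)\ge\kappa w$ for all $w$. Taking $b=1$ shows that $\kappa\ge1$.

The storage function
$$V(y)=\kappa\int_0^y|\phi(\eta)|^{p-1}\operatorname{sgn}\phi(\eta)\,d\eta$$
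is nonnegative. When $i=\phi(y)\ne0$,
$$\dot V=\kappa|i|^p\,\dot y/i\le|i|^ph(\dot y/i)=c_p^p|\dot u|^p-|\dot y|^p.$$
The resulting bound also holds when $i=0$, because $c_p\ge1$. Integration gives $G_p\le c_p$.

Conversely, any output can be produced by choosing $\dot u=\dot y+\phi(y)$. Bring $y$ to a level where $i_*=\phi(y)\ne0$. Then let it follow a small sawtooth with slopes $ai_*$ and $-bi_*$. As the horizon grows and the sawtooth shrinks, the ratio of norms tends to $\|W\|_p/\|1+W\|_p$. The supremum of these ratios is $c_p$. ∎

The product rule now gives $G_p(\phi_1,\dots,\phi_n)\le c_p^n$.

## IV. Examples: cascades with polynomial gain

For two familiar classes, standard arguments do much better than the product rule.

### A. Linear resistors

**Proposition 1.** If $\phi_k(y)=\lambda_ky$ with arbitrary $\lambda_k>0$, then $G_p\le Cn^{|1/4-1/(2p)|}$ for $1\le p\le\infty$, where $C$ is absolute.

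*Proof.* Rescale time so that $\sum\lambda_k^2=1$, and put $\Sigma=\sum\lambda_k\in[1,\sqrt n]$. The frequency response $H(\omega)=\prod_k\mathrm i\omega/(\mathrm i\omega+\lambda_k)$ satisfies
$$|H|\le\min(1,|\omega|),\qquad|1-H|\le\Sigma/|\omega|,\qquad|\omega H'|\le\Sigma\min(1,1/|\omega|).$$

The Carlson–Beurling inequality [11] bounds the $L^1$ norm of the inverse Fourier transform of $f$ by $C(\|f\|_2\|f'\|_2)^{1/2}$. Apply it on a smooth dyadic partition $|\omega|\asymp2^j$.

- For $2^j\le1$, the piece of $H$ contributes $O((2^j\Sigma)^{1/2})$.
- For $1<2^j\le\Sigma$, it contributes $O((\Sigma/2^j)^{1/2})$.
- For $2^j>\Sigma$, the piece of $H-1$ contributes $O(\Sigma/2^j)$. The cutoffs in this range sum to a multiplier of bounded norm.

Therefore $G_1,G_\infty\le C\sqrt\Sigma\le Cn^{1/4}$. Interpolate with $G_2\le1$. ∎

### B. Resistors in a common sector

**Proposition 2.** If all $\phi_k$ lie in the sector $[\mu,\nu]$ with $\mu>0$, then $G_p\le1+\sqrt{n\nu^3/\mu^3}$ for $2\le p\le\infty$.

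*Proof.* Put $i_k=\phi_k(y_k)$ and $E=2\sum_k\int_0^{y_k}\phi_k$. By (1) and the sector condition,
$$\dot E=\dot u^2-\dot y_n^2-\sum i_k^2,\qquad\frac{\mu^2}{\nu}E\le\sum i_k^2\le\frac{\nu^2}{\mu}E.$$
Young's convolution inequality gives $\|E\|_{p/2}\le(\nu/\mu^2)\|\dot u\|_p^2$. Finally, $|\dot y_n-\dot u|^2\le n\sum i_k^2$. ∎

## V. The product rule is exact

**Theorem 2.** For $1<p<\infty$ and $n\ge1$, the supremum of $G_p(\phi_1,\dots,\phi_n)$ over passive resistors is $c_p^n$. It is unchanged if each resistor must be smooth, odd and sector-bounded.

We build a periodic input from many fast segments separated by very slow ones. Each stage pairs the fast segments as in the extremal problem for $c_p$. The slow segments cost almost nothing, and they let successive stages use different pairings.

For $r,\delta>0$ with $r\delta<1$, define
$$\alpha=\frac{\delta(1+r)}{1+\delta},\qquad\beta=\frac{\alpha}{r\delta},\qquad\gamma^p=\frac{\alpha^p+\delta r^p\beta^p}{1+\delta r^p}.$$
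If $f$ takes the values $1$ and $-r$ with odds $1:\delta$, then $f-\mathbb Ef$ takes the values $\alpha$ and $-r\beta$, and the ratio of norms is $\gamma$. Shifting any two-valued variable to minimize its norm makes its values opposite in sign. By scaling and continuity,
$$c_p=\sup_{r\delta<1}\gamma. \tag{2}$$

### A. Realizing a sequence of pairings

**Lemma 1.** Let $S_0\supset S_1\supset\dots\supset S_n$ be nonempty finite subsets of $\mathbb R$, with $|S_k|$ even for $k\ge1$. Let $R_k$ be the order-reversing bijection of $S_k$, and suppose that $R_k<R_{k-1}$ on $S_k$ for $k\ge2$.

Let $d$ be a positive function on $S_0$, and $s_k$ a positive function on $S_k$. Suppose that for $k\ge1$, $x$ in the right half of $S_k$, and $x'=R_kx$,
$$\begin{aligned}d(x')&=\delta\,d(x),&s_{k-1}(x')&=r\,s_{k-1}(x),\\ s_k(x)&=\alpha\,s_{k-1}(x),&s_k(x')&=\beta\,s_{k-1}(x').\end{aligned}\tag{3}$$
Then, over smooth, odd, sector-bounded resistors,
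$$\sup G_p^p\ge\sum_{S_n}s_n^p\,d\Big/\sum_{S_0}s_0^p\,d.$$

*Proof.* *Step 1: matching.* A *half-wave* is a strictly increasing piecewise linear function on $[0,\tau]$ with $y(\tau)=-y(0)$, extended by $y(t+\tau)=-y(t)$.

Cut a half-wave into an even number of linear pieces. Match the first with the last, the second with the next to last, and so on. Suppose that in each pair the left piece has rise $e'$ and duration $d'$, while the right piece has rise $e\ge e'$ and duration $d$. Add
$$m=\frac{e-e'}{d+d'}$$
to the left slope, and subtract it from the right slope. Both pieces now have rise $e'+md'\in[e',e]$.

In the new half-wave, the two pieces cover opposite voltage intervals $-J$ and $J\subset[0,\infty)$. Set $\phi=\pm m$ on $\pm J$. The two half-waves then satisfy (1) for an odd, piecewise constant $\phi$ with $y\phi(y)\ge0$. This operation at most doubles both the largest slope and the total rise.

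*Step 2: the input.* For each $x\in S_0$, in order, take a segment of slope $s_0(x)$ and duration $d(x)$, called an *atom*. Put a linear *spacer* between consecutive atoms and at both ends. With $Q=2^n(\max s_0)\sum d$, give spacer $j=1,2,\dots$ the rise $\rho_j=2^jnQ$ and the duration $\Theta^j$. Here $\Theta$ is large, and constants in $O(\cdot)$ do not depend on it.

At stage $k$, removing the atoms of $S_k$ leaves time intervals that we call *gaps*. Match as follows.

- Match the atoms of $S_k$ by $R_k$.
- Match each right gap to the corresponding left gap, in reverse order and at equal fractions of their rises.
- Match the central gap to itself with $e=e'$, so that its slopes are unchanged.

By (3), the atoms of $S_k$ acquire the slopes $s_k$. We must check that each right gap has at least the rise of its partner.

*Step 3: the gaps can be matched.* Suppose that stages $1,\dots,k-1$ have been constructed. The left half of $S_l$ lies in the left half of $S_{l-1}$, because $x<R_lx$ implies $x<R_{l-1}x$. Left and central gaps never lose rise. Hence a gap adjacent to a left-half atom has at least the original rise of the spacer adjacent to that atom on the same side.

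We next bound the rise that an earlier stage adds to its left pieces. The rise $md'$ added to a piece is at most its partner's rise. It is also at most $d'$ times its partner's slope.

Partners lying in atoms of $S_0$ therefore add at most $Q$ in total. Slopes in gaps grow by a bounded factor per stage, since left gaps have rise at least $\rho_1$ and the total rise is bounded. So the slopes in spacer $j$ remain $O(\Theta^{-j})$. Everything to its left lasts $O(\Theta^{j-1})$, so partners lying in spacers add $O(1/\Theta)$. For large $\Theta$, each stage thus adds at most $2Q$.

Now let $x$ be in the right half of $S_k$, and put $x'=R_kx$. Let spacer $j$ be the one just after $x'$. Before stage $k$, the gap preceding $x'$ has rise at most
$$\sum_{i<j}\rho_i+Q+2Q(k-1)<\rho_j.$$
Its partner contains the gap that follows $x$ at stage $k-1$. There are two cases.

- If $k=1$, or $x$ is in the left half of $S_{k-1}$, that gap has at least the original rise of the spacer after $x$. This is at least $\rho_j$.
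- Otherwise, stage $k-1$ gave it the same rise as the gap preceding $R_{k-1}x$. Since $R_{k-1}x>x'$, this rise is again at least $\rho_j$.

Stage $k$ can therefore be constructed.

Over a half-period, the spacers contribute $\sum_j\rho_j^p\Theta^{j(1-p)}$ to $\int|\dot u|^p$. This tends to zero as $\Theta\to\infty$, so the periodic signals give the claimed bound in the limit.

*Step 4: smoothing.* Fix $\Theta$. On a neighborhood of the range of $y_k$, approximate $\phi_k$ boundedly, and locally uniformly away from its jumps, by smooth, odd, sector-bounded functions $\tilde\phi_k$. Arrange that $\tilde\phi_k(y)=y$ for large $|y|$.

Keep $\tilde y_n=y_n$. Define $\tilde y_{k-1}$ as the antiperiodic primitive of $\dot{\tilde y}_k+\tilde\phi_k(\tilde y_k)$. Each $y_k$ spends zero time at the jumps of $\phi_k$. Downward induction and dominated convergence give $\tilde y_k\to y_k$ uniformly, with convergence of derivatives in $L^p$ over a period.

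*Step 5: starting from rest.* In vector form, the smooth cascade is $\dot{\mathbf y}=\mathbf 1\dot u-\mathbf L\tilde\phi(\mathbf y)$, where $\mathbf L$ is the lower triangular matrix of ones. The pair $(-\mathbf L,\mathbf 1)$ is controllable, because the $k$th entry of $\mathbf L^j\mathbf 1$ is a polynomial of degree $j$ in $k$.

We use the usual fixed-point argument for bounded perturbations [13]. Choose controls, linear in $\xi$, that steer the linear system from 0 to $\xi$ in unit time. They steer the cascade to $\xi$ plus a bounded continuous function of $\xi$. By Brouwer's theorem, every state is reachable. Steer to the periodic trajectory and let the horizon tend to infinity. ∎

### B. Choosing the pairings

We obtain (3) by averaging over a large box of scales, in the manner of Følner sets [12].

*Proof of Theorem 2.* Put $A=\delta r^p$ and $B=\delta^{1-p}$. This change of parameters is a homeomorphism, and $A/B=(r\delta)^p<1$. By (2) and density, we may assume that $A$ and $B$ are rational and multiplicatively independent. It suffices to show that $\sup G_p\ge\gamma^n$.

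Let $a=A/(1+A)$ and $b=B/(1+B)>a$. Define two homeomorphisms of $[0,1]$, each affine on $[0,a]$ and on $[a,1]$:

- $R$ is decreasing, with $R(a)=a$;
- $U$ is increasing, with $U(a)=b$.

The map $R$ is an involution with slope $-A$ on $[a,1]$. Since $\gamma^p=\alpha^p(1+B)/(1+A)$, the slopes of $U$ are $(\beta/\gamma)^p$ on the left and $(\alpha/\gamma)^p$ on the right.

Set $R_k=U^{1-k}RU^{k-1}$, with fixed point $a_k=U^{1-k}(a)$. The map $URU^{-1}$ is the two-piece involution with fixed point $b$, so it exceeds $R$ on $(0,1)$. Hence $R_k<R_{k-1}$ there.

Let $P_k(x)$ be the product, over $1\le l\le k$, of $\beta$ if $x<a_l$ and $\alpha$ if $x>a_l$. Then
$$P_k^p=\gamma^{kp}(U^k)',\qquad\int_0^1P_n^p=\gamma^{np}. \tag{4}$$
For irrational $x>a_k$ and $x'=R_kx$, the chain rule gives an integer $e$ with $|e|<n$ such that
$$\frac{P_{k-1}(x')}{P_{k-1}(x)}=(r\delta)^{-e},\qquad R_k'(x)=-A^{1+e}B^{-e}. \tag{5}$$

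Fix $N>n^2$. A *label* is a number $\lambda=\pm A^iB^j$ with integers $|i|,|j|\le N$. Every branch of every $R_k$, $k\le n$, has the form $x\mapsto\sigma x+\tau$ with rational coefficients. Choose a positive integer $M$ such that $M\tau/\lambda\in\mathbb Z$ for all branches and labels.

Let $S_0$ be the union over labels of
$$(0,1)\cap\frac{\lambda}{M}(\mathbb Z+\sqrt2).$$
The coefficient of $\sqrt2$ determines the label of a point, and the label determines $i$ and $j$. Set
$$s_0=r^i\delta^{-j},\qquad d=\delta^{i+j}/M,\qquad s_k=P_ks_0,$$
and let $S_k=\{x\in S_{k-1}:R_kx\in S_{k-1}\}$.

A branch of slope $\sigma$ sends a point with label $\lambda$ to a point with label $\sigma\lambda$, whenever $\sigma\lambda$ is a label. Thus (5) gives
$$d(x')=\delta\,d(x),\qquad s_0(x')=r^{1+e}\delta^e s_0(x),$$
and (3) follows. Each $R_k$ changes $i$ and $j$ by at most $n$. So $S_n$ contains every point of $S_0$ with $|i|,|j|\le N-n^2$.

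Finally, $s_0^pd=|\lambda|/M$ is the spacing of the points with label $\lambda$, so the sums in Lemma 1 are Riemann sums. Letting $M\to\infty$ and using (4), we obtain
$$\sup G_p^p\ge\gamma^{np}\left(\frac{2N-2n^2+1}{2N+1}\right)^2.$$
Let $N\to\infty$. ∎

## VI. Monotone resistors

The construction in §V allows negative incremental resistance. Exponential growth occurs without it.

**Theorem 3.** Let $1\le p\le\infty$ with $p\ne2$. There is an integer $n_p$ such that, for every $n\ge n_p$, some cascade of $n$ smooth resistors, each with slope between two positive constants, has
$$G_p\ge2^{\lfloor n/n_p\rfloor}.$$

We construct a block of idealized stages that turns a straight ramp into another straight ramp. It changes the duration by as large a factor as we please, while retaining a fixed fraction of $\int\dot u^2$. Scaled copies of the block can then be connected in series.

### A. Reshaping ramps with limiters

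A *limiter* with level $D\ge0$ and limit $m\ge0$ carries current 0 when $y<D$, current $m$ when $y>D$, and any current in $[0,m]$ when $y=D$. We also allow its mirror image through the origin. Two operations on piecewise linear signals follow directly from this definition.

- **(O1)** Suppose that $\dot y=\dot u-m\mathbf 1_{[a,b]}$. Suppose also that $y$ is nondecreasing before $a$, is nonincreasing after $b$, and satisfies $y\ge y(a)=y(b)$ on $[a,b]$. Then the limiter with level $y(a)$ and limit $m$ turns $u$ into $y$.
- **(O2)** Suppose that $u$ is nondecreasing before $b$ and nonincreasing after $b$. For $a<b$, a limiter with level $u(a)$ and large limit sets the slope to zero on $[a,b]$ and preserves it elsewhere.

A *profile* is a nonnegative step function of compact support. Its *ramp* is its primitive starting from zero. Write $w\to z$ if a finite cascade of limiters turns the ramp of $w$ into plus or minus the ramp of $z$. This relation is transitive. It is also invariant under time shifts and under scaling of time and amplitude.

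**Lemma 2.** Let $I_0,\dots,I_J$ be consecutive intervals of lengths $L_0,\dots,L_J$. Let $w$ be a profile with $w\ge w_j$ on $I_j$. Suppose that $z$ vanishes outside $I_1\cup\dots\cup I_J$ and is constant on each of these intervals, with values
$$0\le z_j\le\frac{w_{j-1}L_{j-1}}{L_{j-1}+L_j}.$$
Then $w\to z$.

*Proof.* Use (O2) to flatten the ramp from the start of $I_J$ onward. Proceed downward in $j$. Suppose that the slope is $w$ before $I_j=[c,b]$, zero on $I_j$, and $-z$ afterward.

By the intermediate value theorem, some $a\in I_{j-1}$ satisfies $\int_a^cw=z_j(b-a)$. Subtract $z_j$ from the slope on $[a,b]$. The slope on $I_{j-1}$ stays nonnegative, so (O1) applies. Then flatten $I_{j-1}$ by (O2). At the last step, flatten everything before $I_1$. ∎

Lemma 2 loses a factor of two on a uniform grid. The next operation can be made almost lossless.

Fix $h>0$ and an integer $N\ge2$, and put $t_j=1+\tanh(jh)$. We identify a sequence $(w_j)$ with the step function equal to $w_j$ on the cell $[t_{j-1},t_j]$. Let $\pi_0,\dots,\pi_{N-1}$ be probabilities proportional to $\sinh((N-s)h)$, and define
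$$(\mathcal Ag)_j=\sum_{s=0}^{N-1}\pi_sg_{j+s},\qquad(\mathcal Bg)_j=\sum_{s=1}^{N-1}\pi_sg_{j-s}.$$

**Lemma 3.** For every finitely supported sequence $g\ge0$,
$$\big(\cosh(jh)(\mathcal Ag)_j\big)_j\ \to\ \big(\cosh(jh)(\mathcal Bg)_j\big)_j.$$

*Proof.* Let $(f_j)$ be nonincreasing, with finitely many nonzero drops $\kappa_j=f_j-f_{j+1}$. Let $\lambda_i$ be its time average on $W_i=[t_i,t_{i+N}]$. Then $\lambda_i$ is nonincreasing in $i$.

Define a signal $y^{(i)}$, starting from zero, whose slope on cell $j$ is
$$\begin{cases}w_j:=f_j-\lambda_j\ge0,&j\le i,\\ f_j-\lambda_i,&i<j\le i+N,\\ -z_j:=f_j-\lambda_{j-N}\le0,&j>i+N.\end{cases}$$
On $W_i$, this signal is concave and has equal end values. Moreover,
$$\dot y^{(i)}=\dot y^{(i+1)}-(\lambda_i-\lambda_{i+1})\mathbf 1_{W_i}.$$
By (O1), one limiter turns $y^{(i+1)}$ into $y^{(i)}$. The slope of $y^{(i)}$ is $w$ for large $i$ and $-z$ for very negative $i$. Hence $w\to z$.

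Expanding the averages gives
$$w_j=\sum_{s=0}^{N-1}\kappa_{j+s}\frac{t_{j+N}-t_{j+s}}{t_{j+N}-t_j},\qquad z_j=\sum_{s=1}^{N-1}\kappa_{j-s}\frac{t_{j-s}-t_{j-N}}{t_j-t_{j-N}}.$$
Since $\tanh a-\tanh b=\sinh(a-b)/(\cosh a\cosh b)$, the two fractions equal
$$\frac{\sinh((N-s)h)}{\sinh(Nh)}\cdot\frac{\cosh(jh)}{\cosh((j\pm s)h)},$$
respectively. Choose $\kappa_j$ to be the appropriate constant multiple of $g_j\cosh(jh)$. ∎

### B. A block that can be repeated

*Proof of Theorem 3.* *Step 1: transport.* Fix $x_1\le0\le x_2$ with $X=(x_2-x_1)/2>0$. For a large integer $K$, take $N=K^2$ and $h=3X/K^3$. Let $g_j=1$ if $|jh-x_1-X|\le2$, and $g_j=0$ otherwise.

The operators $\mathcal A$ and $\mathcal B$ commute and preserve nonnegativity. Apply Lemma 3 to $\mathcal A^{K-1-l}\mathcal B^lg$ for $l=0,\dots,K-1$. This gives $w\to z$, where
$$w_j=\cosh(jh)(\mathcal A^Kg)_j,\qquad z_j=\cosh(jh)(\mathcal B^Kg)_j.$$

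Let $S$ be the sum of $K$ independent steps with law $\pi$. Then
$$(\mathcal A^Kg)_j=\mathbb Eg_{j+S},\qquad(\mathcal B^Kg)_j\ge\mathbb Eg_{j-S}-K\pi_0.$$
As $K\to\infty$, we have $Nh\to0$. So the mean step is asymptotic to $N/3$, and $K\pi_0\to0$. Also $0\le hS\le3X$ and $\operatorname{Var}(hS)\le K(Nh)^2\to0$. Thus $hS\to X$ in probability, with the following consequences.

- For $|jh-x_1|\le3$, we have $w_j\le M:=e^{3-x_1}$. These cells lie in $[0,\ell]$, where $\ell=2e^{2x_1+6}$.
- On all other cells, $w_j$ tends to zero uniformly. Here we use that $jh$ stays bounded on the support of $w$.
- For $|jh-x_2|\le1$ and large $K$, we have $z_j\ge\frac14e^{x_2-1}$. These cells cover an interval of length at least $e^{-2x_2-1}$.

*Step 2: rectangular profiles at both ends.* Put $\Lambda=2+2\ell$. Apply Lemma 2 to the profile $6M\mathbf 1_{[-2\ell,\ell]}$, with division points $-2\ell,-\ell,0,\ell,\Lambda$. It produces the profile equal to $3M$ on $[-\ell,\ell]$ and $6M\ell/\Lambda$ on $[\ell,\Lambda]$.

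This profile is nonincreasing on its support. A second application, on a fine grid whose adjacent lengths have ratio at most 2, produces any profile on $[0,\Lambda]$ bounded by one third of it. For large $K$, this includes $w$.

At the other end, Lemma 2 with two equal intervals turns $z$ into a rectangle of height $\frac18e^{x_2-1}$ and length $\frac12e^{-2x_2-1}$.

Altogether, a finite block turns one rectangular profile exactly into another. The ratio of their $L^p$ norms is at least
$$c\,e^{(x_1+x_2)(1-2/p)},$$
where $c>0$ is absolute. If $p>2$, take $x_1=0$ and $x_2$ large. If $p<2$, take $x_2=0$ and $x_1$ very negative. In either case the ratio exceeds 3.

Let $n_p$ be the number of stages in this block. Connect $\lfloor n/n_p\rfloor$ suitably scaled or mirrored copies, and fill the remaining positions with limiters having $m=0$.

*Step 3: smoothing.* Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Replace each limiter by
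$$\phi_\varepsilon(y)=\varepsilon y+m\chi\big((y-D)/\varepsilon\big)$$
or its mirror image.

Consider one stage on a bounded time interval. Let $(u,x,y)$ be its limiter trajectory and $(u_\varepsilon,x_\varepsilon,y_\varepsilon)$ its smooth trajectory. Suppose that $u_\varepsilon$ tends to $u$ uniformly. Passivity gives $|x_\varepsilon|\le\sup|u_\varepsilon|$, so $y_\varepsilon$ is bounded.

Whenever $|x_\varepsilon-x|>\sup|u_\varepsilon-u|+\varepsilon$, comparing the two characteristics gives
$$\tfrac{d}{dt}|x_\varepsilon-x|\le\varepsilon|y_\varepsilon|.$$
Hence $y_\varepsilon$ tends to $y$ uniformly. By induction, so does the output of the whole cascade. Hölder's inequality on the final straight ramp yields $\liminf_{\varepsilon\to0}G_p\ge3^{\lfloor n/n_p\rfloor}$. ∎

## VII. Application to robust control

Consider the plant $\dot y=v+d$ studied in [1], with control $v$ and disturbance $d$. Define a nested controller by
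$$y_n=y,\qquad y_{k-1}=y_k+\int_0^t\phi_k(y_k),\qquad v=-\sum_{k=1}^n\phi_k(y_k).$$
For $n=2$ and linear $\phi_k$, this is PI control.

**Corollary 1.** From rest, the $L^p$ gain from $d$ to $v$ differs from $G_p(\phi_1,\dots,\phi_n)$ by at most 1. It is therefore $O(n^{1/4})$ for positive linear feedback functions. For each $p\ne2$, it grows exponentially in $n$ for suitable smooth, strictly increasing ones.

*Proof.* The closed loop satisfies (1) with $\dot y_0=d$, and $v=\dot y_n-d$. Apply Proposition 1 and Theorem 3. ∎

## VIII. Discussion: what the growth requires

For $p>2$, Proposition 2 shows that exponential growth forces any sector containing all the resistors to have a ratio $\nu/\mu$ that is exponential in $n$. Theorems 2 and 3 should be read with this in mind. They say nothing about repeating one fixed nonlinear stage, and we have not tried to make $n_p$ small.

For monotone resistors and $1<p<\infty$ with $p\ne2$, the best growth factor per stage lies between $2^{1/n_p}$ and $c_p$. Its exact value remains open.

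## IX. Conclusion

For $1<p<\infty$, the slew gain of one stage does not distinguish a linear resistor from any other nonzero passive resistor. The difference appears under composition. Linear cascades grow polynomially, while passive nonlinear cascades come arbitrarily close to the full product $c_p^n$. Even among smooth, strictly increasing resistors, $p=2$ is the only exponent at which exponential growth is impossible.
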